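# A Short Convergence Proof for the Primal Dual Active Set Algorithm with Continuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton type methods for compressed sensing are fast, but they need a good starting point. Fan, Jiao and Lu proved that continuation on the regularization parameter supplies one: under a restricted isometry property (RIP), their primal dual active set algorithm with continuation recovers a sparse signal and its support from exact data. We give a short, self-contained proof of this theorem. It consists of one inequality for the error after an active set step, and one induction. The same argument allows a single step per regularization parameter, gives a geometric rate, and works under a weaker RIP condition.

## I. Introduction

Compressed sensing [1], [2] aims to recover a vector $x^\dagger\in\mathbb R^p$ with few nonzero entries from measurements
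$$y=\Psi x^\dagger, \tag{1}$$
where $\Psi\in\mathbb R^{n\times p}$ typically has far fewer rows than columns. A standard approach [3] is to solve
$$\min_{x\in\mathbb R^p}\ \tfrac12\|\Psi x-y\|_2^2+\lambda\|x\|_1 \tag{2}$$
for a small parameter $\lambda>0$.

The primal dual active set (PDAS) method [4], [5] is a locally convergent Newton type solver for (2). Fan, Jiao and Lu [6] ran it with warm starts along the sequence $\lambda_s=\lambda_0\rho^s$, with at most $J$ steps for each $\lambda_s$. The resulting algorithm is called PDASC. Let $T$ be the number of nonzero entries of $x^\dagger$, and $\delta_{T+1}$ the RIP constant of order $T+1$. Their main result [6, Theorem 3] states that if
$$\delta_{T+1}\le\frac1{4\sqrt T+1},\qquad \rho=\frac23,\qquad J\ge T, \tag{3}$$
then PDASC is well defined, its outputs have the support of $x^\dagger$ for all large $s$, and they converge to $x^\dagger$.

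The proof in [6] follows the evolution of the active set. It estimates the primal and dual variables on three groups of indices and compares the active set with two level sets of $|x^\dagger|$. It then shows that the largest missed entry decreases in the inner loop, and runs a second induction over the outer loop. Level sets also underlie the analysis of the $\ell_0$ version of PDASC [7], where $J=1$ is already allowed; see [8] for other nonconvex penalties. Later global results for $\ell_1$ variants [9], [10] assume small mutual coherence in place of the RIP.

Shorter arguments are known for iterative soft thresholding with continuation. The closest to ours is that of Jiao, Jin and Lu [11]. Under a coherence condition, they show inductively that the iterates are supported in the true support and that their $\ell_\infty$ error is at most a multiple of $\lambda$. Yang et al. [12] keep the $\ell_2$ error bounded by a multiple of $\lambda$ under an RIP condition. We borrow the form of our induction hypothesis from these two works. Their theorems concern an explicit update and do not cover PDAS, which solves a linear system at each step.

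This paper makes two contributions. First, we observe that this system need not be solved in the analysis. Each coordinate of the new primal variable lies within $\lambda$ of the sum of the primal and dual variables, where the *new* sum is used on the active set and the *old* sum on the inactive set. This bounds the new error directly, with no level sets, no estimates of inverse matrices and no separate analysis of the inner loop. The new error appears on both sides of the bound and is absorbed, as in Foucart's analysis of hard thresholding pursuit [13]. Second, the argument relaxes all three conditions in (3) at no extra cost.

Section II recalls the algorithm and states the theorem. Section III gives an example showing that the RIP condition is nearly optimal. The proof of the theorem is in the appendix.

## II. PDASC Algorithm

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\Psi^t$ for the transpose and $\mathrm{Id}$ for an identity matrix. For an index set $A$, the symbols $x_A$ and $\Psi_A$ denote the corresponding entries of $x$ and columns of $\Psi$.

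Let $A^\dagger=\operatorname{supp}x^\dagger$ and $T=|A^\dagger|$. We take $T\ge1$, since for $x^\dagger=0$ all iterates vanish. The RIP constant $\delta_k$ is the least nonnegative number such that
$$(1-\delta_k)\|v\|^2\le\|\Psi v\|^2\le(1+\delta_k)\|v\|^2$$
whenever $v$ has at most $k$ nonzero entries.

### B. PDAS algorithm

Given a primal dual pair $(x,d)$, one PDAS step with parameter $\lambda$ forms the active and inactive sets
$$A=\{i:|x_i+d_i|>\lambda\},\qquad I=A^c, \tag{4}$$
and computes a new pair $(x',d')$ from
$$x'_I=0,\qquad d'_A=\lambda\operatorname{sign}(x_A+d_A), \tag{5}$$
$$\Psi_A^t\Psi_A\,x'_A=\Psi_A^ty-d'_A,\qquad d'_I=\Psi_I^t(y-\Psi_Ax'_A). \tag{6}$$
The step is *well defined* if $A$ is empty or $\Psi_A^t\Psi_A$ is invertible. Since $x'_I=0$, the two equations in (6) say exactly that $d'=\Psi^t(y-\Psi x')$.

> **Algorithm 1 (PDAS [6]).** Input: a pair $(x,d)$, a parameter $\lambda$ and an integer $J\ge1$.
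> 1. Replace $(x,d)$ by the pair $(x',d')$ given by (4)–(6).
> 2. Stop if the active set and its signs are those of the preceding step, or if $J$ steps have been made. Otherwise return to 1.

### C. Continuation technique

> **Algorithm 2 (PDASC [6]).** Input: $\lambda_0\ge\|\Psi^ty\|_\infty$, $\rho\in(0,1)$ and $J\ge1$.
> 1. Set $x(\lambda_0)=0$ and $d(\lambda_0)=\Psi^ty$.
> 2. For $s=1,2,\dots$, run Algorithm 1 with parameter $\lambda_s=\lambda_0\rho^s$, starting from $(x(\lambda_{s-1}),d(\lambda_{s-1}))$. Call its last pair $(x(\lambda_s),d(\lambda_s))$.

A stopping rule for $s$ would only truncate the sequence, so we omit it. Algorithm 2 is thus a single sequence of PDAS steps. From one step to the next, the parameter is either kept or multiplied by $\rho$. Every pair in the sequence, including the initial one, satisfies
$$d=\Psi^t(y-\Psi x). \tag{7}$$

### D. Convergence analysis

As in [6], the data are exact, that is, (1) holds.

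**Assumption 1.** The constant $\delta:=\delta_{T+1}$ satisfies $\delta\le\dfrac{\rho}{\sqrt T+1+\rho}$. Equivalently, $\delta<1$ and
$$C\delta\le\rho,\qquad\text{where } C:=\frac{\sqrt T+1}{1-\delta}.$$

**Theorem 1.** *Under Assumption 1, Algorithm 2 is well defined for every $J\ge1$, and for all $s\ge0$,*
$$\operatorname{supp}x(\lambda_s)\subseteq A^\dagger,\qquad \|x(\lambda_s)-x^\dagger\|\le C\lambda_s. \tag{8}$$
*In particular, $x(\lambda_s)\to x^\dagger$, and $\operatorname{supp}x(\lambda_s)=A^\dagger$ as soon as $C\lambda_s<\min_{i\in A^\dagger}|x_i^\dagger|$.*

*Proof:* See the appendix.

**Remark II.1.**

1. Theorem 1 contains [6, Theorem 3]. Indeed, $\delta\le1/(4\sqrt T+1)$ gives
$$C\delta=(\sqrt T+1)\frac{\delta}{1-\delta}\le\frac{\sqrt T+1}{4\sqrt T}\le\frac12 .$$
Hence Assumption 1 holds for every $\rho\in[\frac12,1)$, and in particular for $\rho=\frac23$.
2. The choice $J=1$, suggested for computation in [6] but outside (3) when $T>1$, is covered.
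3. Whenever $\delta<1/(\sqrt T+2)$, Assumption 1 holds for all $\rho$ close enough to $1$.

## III. An Example

This section is not needed for the proof. It shows that for $T\ge2$, the range $\delta<1/(\sqrt T+2)$ in Theorem 1 cannot be extended past $1/\sqrt T$. We vary a matrix that Mo and Shen [14] used for orthogonal matching pursuit; theirs is the case $a=1/T$ below.

Let $1/T<a<1/\sqrt T$, and let $u_1,\dots,u_{T+1}$ be orthonormal vectors. Let $\Psi$ have the $T+1$ unit columns
$$u_1,\ \dots,\ u_T,\qquad a(u_1+\dots+u_T)+\sqrt{1-Ta^2}\,u_{T+1}.$$
The nonzero eigenvalues of $\Psi^t\Psi-\mathrm{Id}$ are $\pm a\sqrt T$. So $\delta_{T+1}=a\sqrt T$, which can be any number in $(1/\sqrt T,1)$. Take $x^\dagger=(1,\dots,1,0)^t$, $J=1$ and any $\rho\in(0,1)$.

Suppose that $x(\lambda_s)\to x^\dagger$, with support $A^\dagger$ for large $s$. By (7), $x(\lambda_s)+d(\lambda_s)\to x^\dagger$. Hence for all large $s$ the indices $i\le T$ are active with positive sign, and $d(\lambda_s)_i=\lambda_s$. The residual $y-\Psi x(\lambda_s)$ lies in the span of $u_1,\dots,u_T$, so it equals $\lambda_s(u_1+\dots+u_T)$. Therefore
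$$d(\lambda_s)_{T+1}=aT\lambda_s>\lambda_s\quad\text{for all large } s .$$
The index $T+1$ is then active in the next step, and (5) gives $d(\lambda_{s+1})_{T+1}=\lambda_{s+1}$. This contradicts the last display at $s+1$.

## IV. Conclusion

The global convergence of PDASC follows from one property that every PDAS step preserves: the iterate is supported in $A^\dagger$, and its error is at most $C\lambda$. This gives the theorem of Fan, Jiao and Lu for any number of inner steps, with a rate and under a weaker RIP condition. We have not determined the exact RIP threshold between $1/(\sqrt T+2)$ and $1/\sqrt T$.

## Appendix: Proof of Theorem 1

We start with the standard RIP estimate. Let $(x,d)$ satisfy (7) and $\operatorname{supp}x\subseteq A^\dagger$, and put
$$e=x-x^\dagger,\qquad w=x+d-x^\dagger=(\mathrm{Id}-\Psi^t\Psi)e .$$
For any index $j$, the set $B=A^\dagger\cup\{j\}$ contains the support of $e$, so $w_B=(\mathrm{Id}-\Psi_B^t\Psi_B)e_B$. Since $|B|\le T+1$, this symmetric matrix has its eigenvalues in $[-\delta,\delta]$. Hence
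$$\|w_{A^\dagger}\|\le\delta\|e\|,\qquad \|w\|_\infty\le\delta\|e\|. \tag{9}$$

**Claim.** *If such a pair satisfies $\delta\|e\|\le\lambda$, then the PDAS step with parameter $\lambda$ is well defined, $\operatorname{supp}x'\subseteq A^\dagger$, and $\|x'-x^\dagger\|\le C\lambda$.*

*Proof:* For $i\notin A^\dagger$, (9) gives $|x_i+d_i|=|w_i|\le\lambda$. Thus $A\subseteq A^\dagger$, so $\Psi_A^t\Psi_A$ is invertible by the RIP, and $\operatorname{supp}x'\subseteq A^\dagger$. In particular, (9) also holds for the vectors $e',w'$ of the new pair. By the definitions of $w'$ and $w$, and because $x'_I=0$,
$$e'_i=\begin{cases}w'_i-d'_i, & i\in A,\\ w_i-(x_i+d_i), & i\in I.\end{cases}$$
In both cases the subtracted term has modulus at most $\lambda$, by (5) and (4) respectively. So $|e'_i|\le|w'_i|+|w_i|+\lambda$ for every $i$. Taking the Euclidean norm over $A^\dagger$ and using (9), we get
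$$\|e'\|\le\delta\|e'\|+\delta\|e\|+\sqrt T\lambda\le\delta\|e'\|+(\sqrt T+1)\lambda ,$$
that is, $\|e'\|\le C\lambda$. ∎

*Proof of Theorem 1:* We show by induction on the total number of steps that every pair generated by Algorithm 2 satisfies
$$\operatorname{supp}x\subseteq A^\dagger,\qquad\|e\|\le C\mu, \tag{10}$$
where $\mu$ is the parameter of the step that produced it, and $\mu=\lambda_0$ for the initial pair.

The initial pair has $x=0$ and $\|d\|_\infty\le\lambda_0$. Taking the norm of $e=w-d$ over $A^\dagger$ and using (9) gives $\|e\|\le\delta\|e\|+\sqrt T\lambda_0$. So (10) holds.

Now let a pair satisfy (10). The next step has parameter $\lambda\in\{\mu,\rho\mu\}$, so Assumption 1 gives
$$\delta\|e\|\le C\delta\mu\le\rho\mu\le\lambda .$$
By the Claim, this step is well defined and the new pair satisfies (10).

This proves (8), and $x(\lambda_s)\to x^\dagger$ because $\lambda_s\to0$. Finally, if $x(\lambda_s)_i=0$, then $|x_i^\dagger|\le C\lambda_s$ by (8). Hence the support is all of $A^\dagger$ once $C\lambda_s<\min_{i\in A^\dagger}|x_i^\dagger|$. ∎

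## References

[1] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 489–509, 2006.

[2] D. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[3] S. Chen, D. Donoho, and M. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, vol. 20, no. 1, pp. 33–61, 1998.

[4] M. Hintermüller, K. Ito, and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method," *SIAM J. Optim.*, vol. 13, no. 3, pp. 865–888, 2002.

[5] R. Griesse and D. Lorenz, "A semismooth Newton method for Tikhonov functionals with sparsity constraints," *Inverse Problems*, vol. 24, no. 3, 035007, 2008.

[6] Q. Fan, Y. Jiao, and X. Lu, "A primal dual active set algorithm with continuation for compressed sensing," *IEEE Trans. Signal Process.*, vol. 62, no. 23, pp. 6276–6285, 2014. Theorem numbers refer to arXiv:1312.7039.

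[7] Y. Jiao, B. Jin, and X. Lu, "A primal dual active set with continuation algorithm for the $\ell^0$-regularized optimization problem," *Appl. Comput. Harmon. Anal.*, vol. 39, no. 3, pp. 400–426, 2015.

[8] J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu, and C. Yang, "A unified primal dual active set algorithm for nonconvex sparse recovery," arXiv:1310.1147.

[9] J. Huang, Y. Jiao, X. Lu, Y. Shi, and Q. Yang, "SNAP: A semismooth Newton algorithm for pathwise optimization with optimal local convergence rate and oracle properties," arXiv:1810.03814.

[10] J. Huang et al., "On Newton screening," arXiv:2001.10616.

[11] Y. Jiao, B. Jin, and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," arXiv:1704.03121.

[12] T. Yang, L. Zhang, R. Jin, S. Zhu, and Z.-H. Zhou, "A simple homotopy proximal mapping algorithm for compressive sensing," arXiv:1412.1205.

[13] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

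[14] Q. Mo and Y. Shen, "A remark on the restricted isometry property in orthogonal matching pursuit," arXiv:1201.2733.
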